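\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\D}{\hat\Delta}

\title{A Short Proof of Risk Control for\\ Post-Processed Decision Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision policy that exceeds its risk budget can be repaired by handing its
highest-scoring contexts to a fallback policy, with the score threshold chosen
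on $n$ calibration points. Since the fallback can also err, the loss is not
monotone in the threshold. Joshi, Wang, Hassani, and Dobriban (2026) proved that,
under a drift condition, the expected risk still exceeds the budget by only
$O(\log n/n)$. Their proof combines rank stability with estimates for a biased
random walk. We give a proof of about a page that uses neither. It relates the
risks obtained at two adjacent budgets, and then examines the budget at which the
excess is largest. The argument needs fewer assumptions, applies at every sample
size, and improves the bound to $O(1/n)$, with a leading constant that an example
attains.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a deployed decision rule fails too often, replacing it outright may be
costly or unwelcome. A less disruptive remedy is to keep the rule on most inputs
and call on a fallback where a fitted score predicts the largest benefit. Held-out
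data then determine how high the score must be to trigger a switch.

\citet{joshi2026} formalize this procedure. Their algorithm returns the largest
threshold $\hat\tau$ at which a slightly inflated empirical violation rate is
within the budget $\ep$. Their main guarantee (their Theorem~4.2) says that the
expected violation risk on a new point is at most $\ep+C_3\log(n+1)/(n+1)$ for
large $n$. The obstacle is that a switch can create a violation as well as
prevent one. They overcome it by bounding how far the rank of the threshold moves
when one observation is deleted. This involves sorting the sample, proving that
the sorted losses are conditionally independent, keeping all the thresholds away
from the endpoints, and bounding the longest block on which a random walk fails
to rise. Eight supporting statements are used in all.

This paper shows that one need not estimate how far the threshold moves. Adding
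the test point to the sample moves the threshold no further than raising the
budget by $1/(n+1)$ does. By the drift condition, the resulting error is at most a
constant times the risk that this extra budget buys. At the budget where the
excess risk is largest, an extra $1/(n+1)$ of budget buys at most $1/(n+1)$ of
risk. The largest excess is therefore $O(1/n)$.

\paragraph{Contributions.}
\begin{itemize}
\item We prove a non-asymptotic $O(1/n)$ bound on the excess risk of the
unmodified algorithm (Theorem~\ref{thm:main}). The proof has no auxiliary lemmas.
Its only outside ingredient is Hoeffding's inequality, applied once to a binomial
variable.
\item We deduce Theorem~4.2 of \citet{joshi2026} under its original hypotheses,
without the logarithm and for all $n$ (Corollary~\ref{cor:main}).
\item As a supplement, we show that the bound is sharp, and that the expected rank
instability, previously known to be $O(\log n)$, is bounded
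(Proposition~\ref{prop:sharp}). The risk bound does not depend on this supplement.
\end{itemize}

\paragraph{Organization.}
Earlier work is reviewed in Section~\ref{sec:related}, and the setting is fixed in
Section~\ref{sec:setup}. Section~\ref{sec:results} explains the argument and
states the results, and Section~\ref{sec:discussion} comments on their scope. All
proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

Conformal risk control \citep{angelopoulos2024}, which builds on conformal
prediction \citep{vovk2005}, handles monotone losses by comparing the calibrated
threshold with one that is symmetric in the calibration and test points. The first
step of our proof is that symmetry argument. For non-monotone losses,
\citet{angelopoulos2026} bounds the excess risk by a leave-one-out stability
parameter, and controls this parameter in selective classification through the
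displacement of a rank. \citet{prinster2026} treat Lipschitz losses under
replace-one stability, for a more conservative selection rule.
\citet{aldirawi2026} obtain the sharp order $\sqrt{\log m/n}$ for general bounded
losses on a grid of $m$ thresholds.

The closest work is \citet{joshi2026}, which follows the rank approach and
contains the only earlier proof of the theorem that we know of. The problem, the
algorithm, and the drift condition come from that paper, as does the use of a
cutoff $\zeta$ above which the drift is bounded away from zero. The device of
shifting the budget in steps of order $1/(n+1)$, in order to pass between
calibrated and symmetric thresholds, appears in the MultiRisk algorithm of
\citet{joshi2025}, where each loss is monotone in each threshold. What we add is
the recursion \eqref{eq:recursion} between the risks at adjacent budgets, and the
observation that a discrete maximum principle resolves it.

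\section{Problem Formulation and Algorithm}\label{sec:setup}

\subsection{Problem formulation}

Fix a baseline policy $\pi_0:\mathcal X\to\mathcal A$, a fallback policy
$\hat\pi_*:\mathcal X\to\mathcal A$, a score $\D:\mathcal X\to[0,1]$, a loss
$\ell:\mathcal A\times\mathcal Y\to\mathbb R$, a cutoff $c$, and a budget
$\ep\in[0,1]$. These maps are measurable and non-random; if they were fitted on
independent data, we condition on those data. Thresholds $t$ range over
$[0,1]\cup\{\top\}$, where the symbol $\top$ exceeds every number. The policy
$\hat\pi(x;t)$ plays $\pi_0(x)$ when $\D(x)<t$ and $\hat\pi_*(x)$ otherwise. Its
\emph{violation loss} at $z=(x,y)$ is
$L(z;t):=\one\{\ell(\hat\pi(x;t),y)\ge c\}$.

Put $N:=n+1$. Throughout, the calibration points $Z_i=(X_i,Y_i)$, $i\le n$, and
the test point $Z_N$ are i.i.d. We abbreviate
\[
\D_i:=\D(X_i),\qquad L_i(t):=L(Z_i;t),\qquad
S_j(t):=\sum_{i=1}^jL_i(t),\qquad R(t):=\E[L_1(t)].
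\]
Thus $R(0)$ is the risk of the fallback and $R(\top)$ is that of the baseline. The
benefit of switching at the $i$th point is
$W_i:=L_i(\top)-L_i(0)\in\{-1,0,1\}$, and
\begin{equation}\label{eq:increment}
L_i(t)-L_i(s)=W_i\,\one\{s\le\D_i<t\}\qquad\text{for }s\le t.
\end{equation}
The \emph{drift} is the conditional mean $\mu_W(z):=\E[W_1\mid\D_1=z]$.

\subsection{Post-processing algorithm}

Algorithm~1 of \citet{joshi2026} selects
\begin{equation}\label{eq:algorithm}
\hat\tau:=\max\bigl(\{0\}\cup\{t:S_n(t)+1\le N\ep\}\bigr).
\end{equation}
There, $t$ is restricted to the grid $\{0,\D_1,\dots,\D_n,\top\}$. This makes no
difference, because $S_j(t)$ is unchanged when $t$ is rounded up to the set
$\{\D_1,\dots,\D_j,\top\}$. For the same reason, all maxima over thresholds below
are attained and measurable.

In this notation, the hypotheses of their Theorem~4.2 are i.i.d.\ sampling and
the following.

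\begin{assumption}[Conditions of \citealp{joshi2026}]\label{ass:original}
The law of $\D_1$ has no atoms, $R(0)<\ep<R(\top)$, and
$\mu_W(\D_1)\ge c_W\D_1^{\beta}$ a.s.\ for some $c_W>0$ and $\beta\ge0$.
\end{assumption}

\section{Finite-Sample Guarantees}\label{sec:results}

\subsection{Risk control guarantee from adjacent budgets}

Think of $N\ep$ in \eqref{eq:algorithm} as a number of permitted violations. Let
$r_k$ be the expected test loss when this number is replaced by $k$ and the
threshold is not allowed to fall below a cutoff $\zeta$. If we could calibrate on
all $N$ points, symmetry would give a risk of at most $k/N$, up to an
exponentially small term $\delta$. That ideal threshold lies between the actual
thresholds for $k$ and $k+1$.

Now raise the threshold from the first of these to the second. Some test points
gain a violation and some lose one, and only those that lose one can make $r_k$
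exceed the ideal risk. Positive drift means that their probability is at most a
constant $\rho$ times the net gain $r_{k+1}-r_k$. Hence
\begin{equation}\label{eq:recursion}
r_k\le\frac kN+\delta+\rho\,(r_{k+1}-r_k).
\end{equation}
Where $r_k-k/N$ is largest, the last term is at most $\rho/N$. This yields our
main result.

\begin{theorem}[Risk control from adjacent budgets]\label{thm:main}
Suppose that there are $\zeta\in[0,1]$ and $\lambda\in(0,1]$ such that
\[
\mu_W(\D_1)\ge\lambda\,\one\{\D_1\ge\zeta\}\ \text{ a.s.}
\qquad\text{and}\qquad
\gamma:=\ep-R(\zeta)>0.
\]
Let $\rho:=(1-\lambda)/(2\lambda)$. Then, for every $n\ge1$,
\[
\E[L(Z_{n+1};\hat\tau)]\le\ep+\frac{\rho}{n+1}+e^{-2\gamma^2(n+1)}.
\]
\end{theorem}

See Appendix~\ref{app:main} for the proof. Assumption~\ref{ass:original} supplies
suitable values of $\zeta$ and $\lambda$, which gives the following.

\begin{corollary}[Risk control without the logarithm]\label{cor:main}
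Under Assumption~\ref{ass:original}, there is a constant $C$, not depending on
$n$, such that $\E[L(Z_{n+1};\hat\tau)]\le\ep+C/(n+1)$ for every $n\ge1$. In
particular, for any $C_3>0$ and all sufficiently large $n$,
\[
\E[L(Z_{n+1};\hat\tau)]\le\ep+\frac{C_3\log(n+1)}{n+1}.
\]
\end{corollary}

See Appendix~\ref{app:cor} for the proof and the value of $C$. The last display is
Theorem~4.2 of \citet{joshi2026}. Since $C_3>0$ is arbitrary, it includes the
explicit constant given there.

\begin{remark}[Comparison of the hypotheses]
Theorem~\ref{thm:main} allows tied scores, and it does not require the baseline to
exceed the budget. It also allows an atom of the score at zero. Such an atom
arises for a plug-in score whenever the fitted fallback agrees with the baseline
with positive probability.
\end{remark}

\subsection{Sharpness and rank stability}

The same thresholds show that the bound is tight, and they control the quantity on
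which the earlier proof rests. Define the \emph{rank} of a threshold $t>0$ as
$1+\#\{i\le N:\D_i<t\}$, and give $t=0$ rank zero. Run the algorithm on all $N$
points, and also on each of the $N$ samples that omit one point. The \emph{rank
instability} $K$ is the largest absolute difference between the rank of the first
output and the rank of one of the others. Proposition~4.1 of \citet{joshi2026}
states that $\E[K]=O(\log n)$.

\begin{proposition}[Sharpness and bounded rank instability]\label{prop:sharp}
Let Assumption~\ref{ass:original} hold, and let $\zeta>0$, $\lambda$, and $\rho$
be as in Theorem~\ref{thm:main}. As $n\to\infty$,
\begin{enumerate}
\item[(a)] $\E[L(Z_N;\hat\tau)]\ge\lfloor N\ep\rfloor/N-o(1/N)$;
\item[(b)] $\E[K]\le(2+\rho)/\lambda+o(1)$.
\end{enumerate}
Moreover,
\begin{enumerate}
\item[(c)] for each $\lambda\in(0,1]$, some instance satisfying these hypotheses
has $N\bigl(\E[L(Z_N;\hat\tau)]-\ep\bigr)\to\rho$ along even $N$.
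\end{enumerate}
\end{proposition}

See Appendix~\ref{app:sharp} for the proof.

\section{Discussion}\label{sec:discussion}

Comparing adjacent budgets replaces the random-walk analysis of the calibrated
threshold by one linear inequality. It also identifies the worst-case price of
non-monotonicity: with drift at least $\lambda$, it is $(1-\lambda)/(2\lambda)$
extra violations per $n+1$ points, to leading order. As in the earlier proof, the
constants depend on the unknown distribution, and independence is used in addition
to exchangeability. The results of \citet{joshi2026} on the population oracle and
on exact-safe fallbacks are separate from the theorem treated here, and we have
not revisited them.

\appendix

\section{Proofs}\label{app:proofs}

We use the inequality of \citet{hoeffding1963} in the following form: if
$S\sim\mathrm{Binomial}(N,p)$ and $u>0$, then $\P(S\ge N(p+u))$ and
$\P(S\le N(p-u))$ are each at most $e^{-2u^2N}$.

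\subsection{Proof of risk control from adjacent budgets}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For real $k$, define
\[
\tau_k:=\max\bigl(\{\zeta\}\cup\{t:S_n(t)+1\le k\}\bigr),
\qquad
\sigma_k:=\max\bigl(\{\zeta\}\cup\{t:S_N(t)\le k\}\bigr),
\]
and let $r_k:=\E[L_N(\tau_k)]$ and $\delta:=e^{-2\gamma^2N}$. Since
$S_n\le S_N\le S_n+1$,
\begin{equation}\label{eq:sandwich}
\zeta\le\tau_k\le\sigma_k\le\tau_{k+1}.
\end{equation}

\emph{(a) The symmetric threshold.}
Let $k\ge N\ep$. By Hoeffding's inequality, $S_N(\zeta)\le k$ with probability at
least $1-\delta$, and in that case $S_N(\sigma_k)\le k$. As $\sigma_k$ is symmetric
in $Z_1,\dots,Z_N$,
\begin{equation}\label{eq:symmetric}
\E[L_N(\sigma_k)]=\frac{\E[S_N(\sigma_k)]}{N}\le\frac kN+\delta.
\end{equation}

\emph{(b) The recursion.}
The event $A_k:=\{\tau_k\le\D_N<\tau_{k+1}\}$ is determined by $Z_1,\dots,Z_n$ and
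$\D_N$. Given these variables, $W_N$ has mean $\mu_W(\D_N)$, which is at least
$\lambda$ on $A_k$ because $\tau_k\ge\zeta$. So \eqref{eq:increment} gives, for
every $k$,
\begin{equation}\label{eq:gain}
r_{k+1}-r_k=\E[W_N\one_{A_k}]\ge\lambda\,\P(A_k).
\end{equation}
Next, \eqref{eq:increment}, \eqref{eq:sandwich}, and $|W_N|\le1$ give
\[
L_N(\tau_k)-L_N(\sigma_k)=-W_N\one\{\tau_k\le\D_N<\sigma_k\}
\le\frac{1-W_N}{2}\,\one_{A_k}.
\]
By \eqref{eq:gain}, the right side has expectation at most
$\frac{1-\lambda}{2}\P(A_k)\le\rho\,(r_{k+1}-r_k)$. Adding \eqref{eq:symmetric}
proves \eqref{eq:recursion} for all $k\ge N\ep$.

\emph{(c) The budget with the largest excess.}
Fix $a\ge N\ep$. Since $0\le r_k\le1$, the excess $r_k-k/N$ attains a maximum over
$k\in\{a,a+1,a+2,\dots\}$. At a maximizer $k$ we have $r_{k+1}-r_k\le1/N$, so
\eqref{eq:recursion} yields
\begin{equation}\label{eq:upper}
r_a-\frac aN\le r_k-\frac kN\le\delta+\frac\rho N.
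\end{equation}
Finally, $R$ is non-decreasing by \eqref{eq:increment}, since the drift is
non-negative. The thresholds $\hat\tau\le\tau_{N\ep}$ are independent of $Z_N$, so
\[
\E[L_N(\hat\tau)]=\E[R(\hat\tau)]\le\E[R(\tau_{N\ep})]=r_{N\ep}
\le\ep+\frac\rho N+\delta.\qedhere
\]
\end{proof}

\subsection{Proof of risk control without the logarithm}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $\kappa:=\ep-R(0)>0$. Since $\P(\D_1=0)=0$, there is $\zeta\in(0,1]$ with
$\P(\D_1<\zeta)\le\kappa/2$. By \eqref{eq:increment}, $R(\zeta)\le R(0)+\kappa/2$.
Hence Theorem~\ref{thm:main} applies with $\lambda:=\min\{1,c_W\zeta^\beta\}$ and
$\gamma\ge\kappa/2$. Using $e^{-x}\le1/x$, we obtain the first claim with
$C:=\rho+2/\kappa^2$. The second holds as soon as $\log(n+1)\ge C/C_3$.
\end{proof}

This completes the proof of the risk guarantee. The remaining subsection concerns
only the supplementary proposition.

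\subsection{Proof of sharpness and bounded rank instability}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Keep the notation of Appendix~\ref{app:main}. Set $m:=\lfloor N\ep\rfloor$,
$\xi:=R(\top)-\ep>0$, and $\eta:=Ne^{-\xi^2N/2}=o(1)$.

\emph{A lower bound on $r_k$.}
We first check that
\begin{equation}\label{eq:identity}
L_N(\tau_k)=L_N(\sigma_k)+\one\{W_N=-1\}\one_{A_k}.
\end{equation}
If $A_k$ fails or $W_N=0$, then $L_N$ is constant between $\tau_k$ and
$\tau_{k+1}$, and \eqref{eq:identity} follows from \eqref{eq:sandwich}. On $A_k$
there are two other cases.
\begin{itemize}
\item If $W_N=-1$, then $L_N(\tau_k)=1$ and $L_N(\tau_{k+1})=0$. As
$\tau_{k+1}>\zeta$, we have $S_N(\tau_{k+1})=S_n(\tau_{k+1})\le k$. So
$\sigma_k=\tau_{k+1}$ and $L_N(\sigma_k)=0$.
\item If $W_N=1$, then $L_N(\tau_k)=0$. Were $L_N(\sigma_k)=1$, we would have
$\sigma_k>\tau_k\ge\zeta$ and $S_n(\sigma_k)+1=S_N(\sigma_k)\le k$, contrary to the
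maximality of $\tau_k$.
\end{itemize}
This proves \eqref{eq:identity}.

Now let $k$ be an integer. The scores are a.s.\ distinct, so the jumps of $S_N$
have size at most one. If $\sigma_k\ne\top$, then $S_N\ge k+1$ to the right of
$\sigma_k$, whence $S_N(\sigma_k)\ge k$. In all cases, therefore,
$S_N(\sigma_k)\ge\min\{k,S_N(\top)\}$. For $k\le N(\ep+\xi/2)$, Hoeffding's
inequality shows that this minimum has mean at least $k-\eta$. By symmetry and
\eqref{eq:identity},
\begin{equation}\label{eq:lower}
Nr_k\ge k-\eta+N\,\P(A_k,\,W_N=-1)
\qquad\text{for integers }k\le N(\ep+\xi/2).
\end{equation}

\emph{Part (a).}
Let $G:=\{S_N(\zeta)\le m-1\}$. Since $R(\zeta)<\ep$, Hoeffding's inequality makes
$\P(G^c)$ exponentially small in $N$. On $G$ we have $\hat\tau=\tau_m$, because
$S_n$ is integer-valued and $\zeta$ is feasible in \eqref{eq:algorithm}. Hence
\begin{equation}\label{eq:transfer}
N\,\E[L_N(\hat\tau)]=Nr_m+o(1),
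\end{equation}
and \eqref{eq:lower} with $k=m$ gives the claim.

\emph{Part (b).}
The run on all points has the constraint $S_N(t)+1\le(N+1)\ep$. The run that omits
point $i$ has the constraint $S_N(t)-L_i(t)+1\le N\ep$. Each of these is implied by
$S_N(t)\le m-1$ and implies $S_N(t)\le m$. On $G$, all the outputs thus lie between
$\sigma_{m-1}\ge\zeta>0$ and $\sigma_m$, so
$K\le\#\{i\le N:\sigma_{m-1}\le\D_i<\sigma_m\}$. Off $G$, we use $K\le N+1$.
Symmetry, \eqref{eq:sandwich}, and \eqref{eq:gain} now give
\[
\E[K]\le N\,\P(A_{m-1}\cup A_m)+o(1)
\le\frac{N(r_{m+1}-r_{m-1})}{\lambda}+o(1).
\]
The claim follows, since $Nr_{m+1}\le m+1+\rho+o(1)$ by \eqref{eq:upper} and
$Nr_{m-1}\ge m-1-o(1)$ by \eqref{eq:lower}.

\emph{Part (c).}
Let $X$ be uniform on $(0,1]$, and let $Y\sim\mathrm{Bernoulli}((1+\lambda)/2)$ be
independent of $X$. Take $\ell(a,y)=\one\{a\ne y\}$, $c=1$, $\ep=1/2$,
$\pi_0\equiv0$, $\hat\pi_*\equiv1$, and $\D(x)=x$. (These are the plug-in fallback
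and score for the fitted model that assigns probability $(1+x)/2$ to $Y=1$.) Then
$W_i=2Y_i-1$, $\mu_W\equiv\lambda$, and $R(t)=(1-\lambda)/2+\lambda t$ on $[0,1]$.
The hypotheses hold with $c_W=\lambda$, $\beta=0$, and $\zeta=1/4$.

Here $W_N$ is independent of $A_k$, so
$\P(A_k,\,W_N=-1)=\rho\,(r_{k+1}-r_k)$. In terms of $d_k:=Nr_k-k-\rho+\eta$,
inequality \eqref{eq:lower} reads $d_k\ge\rho\,(d_{k+1}-d_k)$. Equivalently,
$d_k\ge\theta d_{k+1}$ with $\theta:=\rho/(1+\rho)<1$. Iterating
$J:=\lfloor N\xi/2\rfloor$ times from $k=m$, and noting that $m+J\le N$, we get
\[
d_m\ge\theta^Jd_{m+J}\ge-\theta^J(N+\rho)=-o(1).
\]
Thus $Nr_m\ge m+\rho-o(1)$. For even $N$ we have $m=N\ep$, so \eqref{eq:transfer}
gives $N(\E[L_N(\hat\tau)]-\ep)\ge\rho-o(1)$. Theorem~\ref{thm:main} gives the
matching upper bound.
\end{proof}

\end{document}
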